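# A Short Proof of the Uniform Convergence Rate of the Empirical supIPM

Claude

*Autonomous unpublished manuscript*

## Abstract

The supremum integral probability metric (supIPM) measures how unfair a representation is at the worst value of a continuous sensitive attribute. Its use in fair representation learning rests on a uniform convergence theorem for its kernel estimator. The existing proof treats a kernel average as a quotient and analyzes the numerator and the denominator separately. We instead use the fact that the weighted residuals around a weighted average sum to zero. One Taylor estimate and one union bound then give the theorem, under the original assumptions and with explicit constants. The only tail inequality used is Markov's.

## 1 Introduction

In fair representation learning, an encoder is trained so that its output is useful for prediction but reveals little about a sensitive attribute. When the attribute is continuous, Kong et al. (2025) quantify unfairness by averaging an integral probability metric (IPM) between the conditional and marginal laws of the representation. Anonymous (2026) replace the average by a supremum and use the ReLU discriminators of Park et al. (2026). Their main theorem states that a kernel estimator of this quantity, the supIPM, converges uniformly over a class of encoders.

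At its core, this theorem is a uniform bound for Nadaraya–Watson estimators, a subject with a long history (Mack & Silverman, 1982; Härdle et al., 1988). Einmahl & Mason (2000; 2005) obtain asymptotic bounds over classes of responses from Talagrand's inequality and a moment bound for empirical processes. Portier (2026) gives an elementary deviation inequality for VC-subgraph classes and applies it to kernel density estimation. The supIPM theorem, however, assumes only sup-norm covering numbers and a Lipschitz kernel. Its proof in Anonymous (2026), the only one we know, uses nets and Bernstein's inequality. Much of that proof is spent on the quotient form of the estimator.

Our purpose is to remove the quotient from the analysis. A kernel average solves a linear estimating equation. We approximate this equation uniformly in its unknown and then evaluate the approximation at the solution.

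The ingredients are classical. Evaluating a uniform approximation at an empirical root is the standard consistency argument for Z-estimators (van der Vaart, 1998, Theorem 5.9). Kernel smoothers defined by estimating equations are studied by Härdle & Luckhaus (1984) and Härdle et al. (1988), and kernel sums of shifted responses appear in Einmahl & Mason (2000; 2005). We share with Anonymous (2026) the use of sup-norm nets and the final passage from means to IPMs. The theorem is theirs, and we claim only the shorter proof.

**Contributions.**

- We derive the uniform convergence theorem from two short lemmas, both proved from first principles.
- The error bound is obtained without expanding a quotient, bounding a kernel denominator from below, or differentiating under an integral sign.
- The constant is explicit, and the first-derivative envelope in the assumptions is not needed.

## 2 Preliminaries

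### 2.1 supIPM and its estimator

Let $(\mathbf X_i,S_i)_{i=1}^n$ be independent copies of $(\mathbf X,S)\in\mathcal X\times[0,1]$. Let $\mathcal E_n$ be a class of encoders from $\mathcal X$ to the Euclidean unit ball $\mathbb B^d$. The ReLU discriminators are
$$\mathcal V_{\mathrm R}:=\{\mathbf z\mapsto(\theta^\top\mathbf z+\mu)_+:\ \theta\in\mathbb S^{d-1},\ \mu\in[-1,1]\}.$$
They map $\mathbb B^d$ into $[0,2]$.

For a kernel $K$ and a bandwidth $\gamma=\gamma_n$, put $K_\gamma(s',s):=\gamma^{-1}K((s'-s)/\gamma)$. For a bounded measurable function $g$, write
$$m_g(s):=\mathbb E[g(\mathbf X)\mid S=s],\qquad \widehat m_g(s):=\frac{\sum_i K_\gamma(S_i,s)\,g(\mathbf X_i)}{\sum_iK_\gamma(S_i,s)} .$$
We take $0/0:=0$, as in Appendix B.2 of Anonymous (2026). Remark 1 shows that their statement does not depend on this convention.

Let $\mathbb E_n$ denote the sample average, and let $\mathcal S_n:=[\epsilon_n,1-\epsilon_n]$, where $\epsilon_n\in(0,1/2)$ tends to zero. The population and empirical supIPM of an encoder $h$ on $\mathcal S_n$ are
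$$D_n(h):=\sup_{g,s}|m_g(s)-\mathbb Eg|,\qquad \widehat D_n(h):=\sup_{g,s}|\widehat m_g(s)-\mathbb E_ng|, \tag{1}$$
where $s$ ranges over $\mathcal S_n$ and $g$ over $\{v\circ h:v\in\mathcal V_{\mathrm R}\}$.

### 2.2 The quotient argument

Anonymous (2026) compare $\widehat m_g(s)$ with $m_g(s)$ through the intermediate quotient $\mathbb E[K_\gamma(S,s)g(\mathbf X)]/\mathbb EK_\gamma(S,s)$. Each of the two comparisons needs an error bound for the numerator, an error bound for the denominator, and a lower bound for the denominator. The same intermediate quotient is used by Einmahl & Mason (2005, equation (3.6)). The marginal mean $\mathbb E_ng$ in (1) then receives a deviation bound of its own.

## 3 Theoretical analysis

We keep the four assumptions of Anonymous (2026), which are listed in Appendix A.1. They provide bounds $c_S\le p_S\le C_S$ on the density of $S$, an envelope $M_2\in L_1(\nu)$ for the second derivative of the joint density, and covering parameters $A_n,\mathfrak v_n$ for $\mathcal E_n$. Let $L\ge1$ bound both $K$ and its Lipschitz constant, and define
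$$C_1:=2C_S+17L,\qquad C_2:=4C_S+\|M_2\|_{L_1(\nu)}\int t^2K(t)\,\mathrm dt,$$
$$\Gamma_{n,\delta}:=(\mathfrak v_n+d)\log\frac{A_nn}{\gamma_n}+\log\frac1\delta,\qquad r_{n,\delta}:=\gamma_n^2+\sqrt{\frac{\Gamma_{n,\delta}}{n\gamma_n}} .$$

**Theorem 1** (Uniform convergence; Anonymous, 2026, Theorem 1)**.** *Suppose that Assumptions 1–4 are satisfied, and set $C:=\max\{2C_1,C_2\}/c_S$. For every $n$ and every $\delta\in(0,1)$, there is an event of probability at least $1-\delta$ on which*
$$\sup_{h\in\mathcal E_n}\big|\widehat D_n(h)-D_n(h)\big|\le C\,r_{n,\delta}. \tag{2}$$
*For bounded $A_n$ and $\mathfrak v_n$, the choices $\delta_n=n^{-c_1}$ with $c_1>0$, $\gamma_n\asymp(\log n/n)^{1/5}$ and $\epsilon_n\asymp1/\log n$ give $r_{n,\delta_n}=O\{(\log n/n)^{2/5}\}$.*

The proof, in Appendix A, shows that
$$\Big|\mathbb E_n\big[K_\gamma(S,s)\{g(\mathbf X)-a\}\big]-p_S(s)\{m_g(s)-a\}\Big|\lesssim r_{n,\delta}$$
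simultaneously for all $g$, all $s$ and all shifts $a\in[0,2]$. Uniformity in $a$ costs one extra coordinate in a net. At $a=\widehat m_g(s)$ the first term is zero, and what remains is $p_S(s)$ times the estimation error. Table 1 records the steps that this saves.

*Table 1: Steps used to prove (2). Equation numbers refer to Anonymous (2026).*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Quotient expansions | two: (33), (50) | none |
| Lower bounds on kernel denominators | two: (30), (38) | none |
| Uniform deviation bounds | three: (37) | one |
| Bias bounds | three: (30), (31) | one |
| Differentiation under the integral | to second order | none |
| Tail inequality | Bernstein | Markov |

**Remark 1** (The sample size condition)**.** The original statement asserts (2) when $\Gamma_{n,\delta}\le c\,n\gamma_n$ for a suitable constant $c$. Theorem 1 gives this for any $c>0$. For $c=(c_S/(2C_1))^2$, we also check at the end of Appendix A.4 that no denominator vanishes on the event in the theorem. The original statement therefore follows however $0/0$ is interpreted.

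The downstream guarantee follows as in Anonymous (2026). Let $\mathcal H_d^\beta(B)$ consist of the functions on $\mathbb B^d$ whose derivatives up to order $j=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $B$.

**Corollary 2** (Anonymous, 2026, Corollary 2)**.** *Let $d\ge3$. On the event of Theorem 1, for all $h\in\mathcal E_n$, $B>0$ and $\beta>0$ with $\beta\ne(d+3)/2$,*
$$\sup_{f\in\mathcal H_d^\beta(B)}\ \sup_{s\in\mathcal S_n}\big|m_{f\circ h}(s)-\mathbb Ef(h(\mathbf X))\big|\le C_{d,\beta}\,B\,\{\widehat D_n(h)+Cr_{n,\delta}\}^{\alpha},$$
*where $\alpha:=\min\{1,2\beta/(d+3)\}$ and $C_{d,\beta}$ depends only on $d$ and $\beta$.*

## 4 Conclusion

We obtained the uniform convergence rate of the empirical supIPM by viewing the kernel average as the root of a linear equation. Only sample means then have to be controlled, and one union bound covers all of them. The argument uses the ReLU class only through its boundedness and its Lipschitz dependence on the input and on finitely many parameters.

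# Appendix

## A Proofs of the main results

### A.1 Assumptions

**Assumption 1** (Positive density)**.** *$S$ has a Lebesgue density $p_S$ satisfying $0<c_S\le p_S\le C_S<\infty$ everywhere on $[0,1]$.*

In particular, $c_S\le1\le C_S$. Let $p(\mathbf x,s)$ be a density of $(\mathbf X,S)$ with respect to $\nu\otimes\mathrm{Leb}$, where $\nu$ is $\sigma$-finite and $\int p(\mathbf x,s)\,\mathrm d\nu(\mathbf x)=p_S(s)$ for all $s$. Conditional means always refer to the version given by $p_S(s)m_g(s)=\int g(\mathbf x)p(\mathbf x,s)\,\mathrm d\nu(\mathbf x)$.

**Assumption 2** (Smooth joint density)**.** *The observations are i.i.d. There are $M_1,M_2\in L_1(\nu)$ such that, for $\nu$-almost all $\mathbf x$, we have $p(\mathbf x,\cdot)\in C^2[0,1]$ and $|\partial_s^jp(\mathbf x,\cdot)|\le M_j(\mathbf x)$ for $j=1,2$.*

**Assumption 3** (Kernel and bandwidth)**.** *$K$ is a bounded, symmetric, Lipschitz probability density on $\mathbb R$ with a finite second moment. The bandwidth tends to zero and obeys $0<\gamma_n\le\min\{\epsilon_n,1/2\}$ and $\int_{|t|>\epsilon_n/\gamma_n}K(t)\,\mathrm dt\le\gamma_n^2$.*

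**Assumption 4** (Encoder class)**.** *$\mathcal E_n$ is a pointwise measurable class of measurable maps $\mathcal X\to\mathbb B^d$. For some $A_n\ge e$ and $\mathfrak v_n\ge1$, and for every $\eta\in(0,1]$, it contains an $\eta$-net of size at most $(A_n/\eta)^{\mathfrak v_n}$ for the distance $\sup_{\mathbf x}\|h(\mathbf x)-h'(\mathbf x)\|_2$.*

### A.2 Notation and auxiliary inequalities

Abbreviate $\Gamma:=\Gamma_{n,\delta}$, $\Lambda:=\sqrt{\Gamma/(n\gamma)}$ and $R:=A_nn/\gamma$. Then $R\ge2e>5$ and $e^\Gamma=R^{\mathfrak v_n+d}/\delta$. Since $\Gamma\ge2$ and $\gamma\le1/2$, we also have $\Lambda\ge2/\sqrt n\ge2/n$.

Define the residuals and the weights by
$$\Psi:=\{v\circ h-a:\ h\in\mathcal E_n,\ v\in\mathcal V_{\mathrm R},\ a\in[0,2]\},\qquad \mathcal K:=\{K_\gamma(\cdot,s):s\in\mathcal S_n\}\cup\{1\}.$$
The constant weight accounts for the marginal mean. All $\psi\in\Psi$ and $k\in\mathcal K$ satisfy
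$$|\psi|\le2,\qquad 0\le k\le L/\gamma,\qquad \mathbb Ek(S)\le C_S. \tag{3}$$

### A.3 Auxiliary lemmas

**Lemma 3** (Bias)**.** *For all $\psi\in\Psi$ and $s\in\mathcal S_n$,*
$$\big|\mathbb E[K_\gamma(S,s)\psi(\mathbf X)]-p_S(s)m_\psi(s)\big|\le C_2\gamma^2 .$$

*Proof.* Let $F(u):=\int\psi(\mathbf x)p(\mathbf x,u)\,\mathrm d\nu(\mathbf x)$ on $[0,1]$ and $F:=0$ elsewhere, so that $|F|\le2C_S$. The difference in the statement is $\int K(t)F(s+\gamma t)\,\mathrm dt-F(s)$. Because $K$ is a symmetric density, this equals
$$\frac12\int K(t)\,\{F(s+\gamma t)+F(s-\gamma t)-2F(s)\}\,\mathrm dt .$$
If $|t|\le\epsilon_n/\gamma$, then $s\pm\gamma t\in[0,1]$, and Taylor's theorem gives, for $\nu$-almost all $\mathbf x$,
$$|p(\mathbf x,s+\gamma t)+p(\mathbf x,s-\gamma t)-2p(\mathbf x,s)|\le M_2(\mathbf x)\gamma^2t^2 .$$
For these $t$, the term in braces is at most $2\|M_2\|_{L_1(\nu)}\gamma^2t^2$ in absolute value. The remaining $t$ have $K$-mass at most $\gamma^2$, and there the term is at most $8C_S$ in absolute value. Integrating the two bounds proves the lemma. □

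**Lemma 4** (Uniform deviation)**.** *If $\Lambda\le1$, there is an event $\Omega_n$ of probability at least $1-\delta$ on which*
$$\big|(\mathbb E_n-\mathbb E)[k(S)\psi(\mathbf X)]\big|\le C_1\Lambda\qquad\text{for all }k\in\mathcal K,\ \psi\in\Psi .$$

*Proof.* **Step 1: one function.** Fix $\varphi=\pm k(S)\psi(\mathbf X)$ and put $\lambda:=\gamma\Lambda/(2L)$. By (3),
$$|\lambda\varphi|\le\Lambda\le1,\qquad \lambda\,\mathbb E\varphi^2\le\lambda\cdot4LC_S/\gamma=2C_S\Lambda .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\lambda\varphi}\le1+\lambda(\mathbb E\varphi+2C_S\Lambda)\le\exp\{\lambda(\mathbb E\varphi+2C_S\Lambda)\}.$$
Independence and Markov's inequality for $\exp(n\lambda\mathbb E_n\varphi)$ give
$$\mathbb P\big\{(\mathbb E_n-\mathbb E)\varphi>(2C_S+16L)\Lambda\big\}\le e^{-16n\lambda L\Lambda}=e^{-8\Gamma}. \tag{4}$$

**Step 2: a union bound.** Let $\eta:=R^{-2}$. By Assumption 4, $\mathcal E_n$ has an $\eta$-net of size at most $(A_nR^2)^{\mathfrak v_n}\le R^{3\mathfrak v_n}$.

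The admissible parameters $(\theta,\mu,a,s)$ lie in a ball of radius $2$ in $\mathbb R^{d+3}$. A maximal $\eta$-separated set of them is an $\eta$-net. The open balls of radius $\eta/2$ around its points are disjoint, so comparing volumes bounds its size by $(1+4/\eta)^{d+3}\le R^{3(d+3)}$.

Each point of the product of the two nets gives four functions $\varphi$, namely $\pm\psi$ and $\pm K_\gamma(\cdot,s)\psi$. As $\mathfrak v_n+d\ge2$, their total number is at most
$$4R^{3(\mathfrak v_n+d)+9}\le R^{8(\mathfrak v_n+d)}\le\delta e^{8\Gamma}.$$
Let $\Omega_n$ be the event that the deviation in (4) occurs for none of them. Then $\mathbb P(\Omega_n)\ge1-\delta$.

**Step 3: rounding.** Move an arbitrary $(h,\theta,\mu,a,s)$ to the nearest points of the two nets. Since $\|\theta\|_2=1$ and $\|h(\mathbf x)\|_2\le1$, the residual $\psi=(\theta^\top h+\mu)_+-a$ changes pointwise by at most $4\eta$. The weight $k$ changes by at most $L\eta/\gamma^2$. By (3) and $\gamma\le1/2$, their product changes by at most
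$$\frac{4L\eta}{\gamma}+\frac{2L\eta}{\gamma^2}\le\frac{4L\eta}{\gamma^2}=\frac{4L}{(A_nn)^2}\le\frac Ln .$$
Hence $(\mathbb E_n-\mathbb E)[k\psi]$ changes by at most $2L/n\le L\Lambda$. On $\Omega_n$, its absolute value is therefore at most $(2C_S+17L)\Lambda$. □

### A.4 Proof of Theorem 1

*Proof.* Both quantities in (1) lie in $[0,2]$, and $C\ge2$. Thus (2) is trivial when $\Lambda>1$. Assume $\Lambda\le1$ and fix a sample in $\Omega_n$.

Take $h\in\mathcal E_n$, $v\in\mathcal V_{\mathrm R}$ and $s\in\mathcal S_n$, and let $g:=v\circ h$. The number $\widehat m_g(s)$ lies in $[0,2]$, so the function $\psi:=g-\widehat m_g(s)$ belongs to $\Psi$. It depends on the sample, which is harmless because both lemmas hold for every member of $\Psi$ at once. By the definition of $\widehat m_g(s)$,
$$\mathbb E_n[K_\gamma(S,s)\psi(\mathbf X)]=0,$$
including when all the kernel values vanish. Lemmas 3 and 4 therefore give
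$$c_S\,|m_g(s)-\widehat m_g(s)|\le|p_S(s)m_\psi(s)|\le C_1\Lambda+C_2\gamma^2 .$$
Lemma 4 with $k=1$ and $a=0$ gives $|\mathbb E_ng-\mathbb Eg|\le C_1\Lambda$. Since $c_S\le1$, the expressions under the two suprema in (1) differ by at most
$$\frac{2C_1\Lambda+C_2\gamma^2}{c_S}\le Cr_{n,\delta}$$
for every $h$, $v$ and $s$. The suprema then differ by at most the same amount, which proves (2).

Under the choices in the last sentence of the theorem, $\Gamma=O(\log n)$. Both $\gamma^2$ and $\Lambda$ are then $O\{(\log n/n)^{2/5}\}$. □

*Proof of the claim in Remark 1.* Suppose $\Gamma\le c\,n\gamma$ with $c=(c_S/(2C_1))^2$, so that $\Lambda\le c_S/(2C_1)\le1$. Taking $\mu=-1$ and $a=1$ shows that the constant $-1$ belongs to $\Psi$. By Lemma 4 and the tail condition of Assumption 3, on $\Omega_n$ and for all $s\in\mathcal S_n$,
$$\mathbb E_nK_\gamma(S,s)\ge\mathbb EK_\gamma(S,s)-C_1\Lambda\ge c_S(1-\gamma^2)-c_S/2>0 .\qquad\square$$

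### A.5 Proof of Corollary 2

*Proof.* This is the only place where we use an external theorem. Park et al. (2026, Theorem 2), as restated in equation (8) of Anonymous (2026), show the following. For $d\ge3$, $\beta>0$ with $\beta\ne(d+3)/2$, and probability measures $P,Q$ on $\mathbb B^d$,
$$\sup_{f\in\mathcal H_d^\beta(1)}\Big|\int f\,\mathrm d(P-Q)\Big|\le C_{d,\beta}\Big(\sup_{v\in\mathcal V_{\mathrm R}}\Big|\int v\,\mathrm d(P-Q)\Big|\Big)^{\alpha}.$$
Apply this to $f/B$, with $P$ the law of $h(\mathbf X)$ given $S=s$ and $Q$ its marginal law. For $s\in\mathcal S_n$, the supremum on the right is at most $D_n(h)$, and $D_n(h)\le\widehat D_n(h)+Cr_{n,\delta}$ by (2). □
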